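# Deep Mean-Field Bayesian Neural Networks with a Log Link Ignore the Data and the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal mean-field posterior of a wide Bayesian neural network (BNN) reverts to the prior when the activation is odd and the likelihood is a homoscedastic Gaussian. The proof of this fact begins by comparing the optimum with the prior. We ask what happens when the prior has an evidence lower bound (ELBO) of $-\infty$, as it does for deep ReLU networks in Poisson and heteroscedastic regression. Allowing each weight an arbitrary marginal, we find a transition in depth. With at most three hidden layers, the optimal posterior predictive converges to the prior predictive, shifted by a multiple of one fixed function. With four or more, the optimum pays *one bit per neuron* to give the output weights a common sign, and the output *diverges* like $-\sqrt M$ at width $M$, whatever the labels. We also determine how much posterior dependence avoids this. With $L\ge5$ hidden layers, the critical size of a block of dependent weights is $M^{2(L-4)/(L-3)}$. These results concern the exact ELBO and are driven by events too rare for Monte Carlo training to encounter.

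## 1 INTRODUCTION

As a BNN grows wider, its prior converges to a Gaussian process, the NNGP (Neal, 1996; Matthews et al., 2018). For bounded continuous likelihoods, its exact posterior converges to the NNGP posterior (Hron et al., 2020). Mean-field variational inference (MFVI) behaves differently. Coker et al. (2022) proved that, for odd Lipschitz activations and homoscedastic Gaussian noise, the optimal variational predictive converges to the NNGP *prior*.

Their argument has two parts. A mean-field distribution within bounded Kullback–Leibler (KL) divergence of the prior cannot fit the data. The optimum is such a distribution, because its ELBO is at least that of the prior. For the second part they assume a quadratic lower bound on the log-likelihood. This excludes two standard models: Poisson regression, where the network outputs a log-rate, and heteroscedastic regression, where it outputs a log-variance (Kendall and Gal, 2017; Wu et al., 2019).

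In these models, a ReLU network with two or more hidden layers gives the prior an ELBO of $-\infty$, and the same holds for every Gaussian posterior. One might expect to repair this by trimming the tails of each factor, at negligible cost in KL divergence. We show that this repair works up to three hidden layers and fails from four on. Beyond that point, the best product distribution makes the output weights half-normal. It predicts a Poisson rate of $e^{-\Theta(\sqrt M)}$, or a noise variance of $e^{\Theta(\sqrt M)}$, even at the training inputs.

The cause is independence. The prior has a bad ELBO because of rare rank-one spikes in its weight matrices. A joint distribution can exclude these spikes almost for free, but a factor that sees few weights cannot tell that a spike is present. Quantifying this gives the critical block size at each depth.

## 2 RELATED WORK

**Wide limits of MFVI.** Coker et al. (2022) is the closest work. Besides reversion to the prior, they show that non-odd activations let the predictive mean move along a function $\lambda$, through a shift of the output weights of order $M^{-1/2}$. We reuse that construction. Huix et al. (2022) and Zhang and Randrianarisoa (2026) study how tempering counteracts reversion in shallow networks, for Gaussian or cross-entropy losses. To our knowledge, the wide variational optimum has not been studied for losses that grow exponentially.

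**Depth and the mean-field assumption.** Trippe and Turner (2018) describe over-pruning. Foong et al. (2020) show that some limits on the expressiveness of shallow mean-field networks disappear with depth, and Farquhar et al. (2020) argue that depth reduces the need for posterior correlations. In our setting, the amount of dependence needed grows with depth.

**Heavy tails and spikes.** Vladimirova et al. (2019) showed that the tails of a BNN prior become heavier with depth. Lee et al. (2020) pointed out that variational objectives can fail to be integrable. Proposition 1 is a simple instance of these observations. Our main proof borrows the rank-one change of measure from large deviations theory (e.g., Guionnet and Husson, 2020) and the second-moment calculation for undetectable spikes (Montanari et al., 2015; Perry et al., 2018).

## 3 BACKGROUND

We fix a dataset $\{(x_n,y_n)\}_{n=1}^N$ with $x_n\in\mathbb R^D$ and $x_1\ne0$.

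**Bayesian Neural Networks.** We use the architecture in the main text of Coker et al. (2022), with width $M$, $L$ hidden layers and no output bias:

$$h_1=\phi\big(\tfrac1{\sqrt D}W_1x+b_1\big),\qquad h_l=\phi\big(\tfrac1{\sqrt M}W_lh_{l-1}+b_l\big),\qquad f(x)=\tfrac1{\sqrt M}a^\top h_L .$$

When a second output is needed, it is $g(x)=a'^\top h_L/\sqrt M$. Under the prior $P$, all parameters are independent standard Gaussians. We call $W_2,\dots,W_L$ the *square matrices* and the other $O(M)$ parameters *thin*.

The activation $\phi$ is always Lipschitz. We single out two classes.

- A *rectifier* is strictly increasing on $[0,\infty)$, has $\phi(z)-\max(z,0)$ bounded, and has $\phi(z)+\phi(-z)>0$ for $z>0$. Examples are ReLU, softplus, GELU, SiLU and ELU.
- An *almost linear* activation is strictly increasing and has $\phi(z)-z$ bounded. Examples are the odd functions $z$ and $z+\tanh z$.

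**The NNGP.** Let $\Sigma_1(x,x')=1+x^\top x'/D$. For a centered Gaussian process $Z_l$ with covariance $\Sigma_l$, put $k_l(x,x')=\mathbb E[\phi(Z_l(x))\phi(Z_l(x'))]$ and $\Sigma_{l+1}=1+k_l$. The NNGP $G$ is centered with covariance $k_L$, with one independent copy per output. We write

$$\lambda(x)=\mathbb E\,\phi(Z_L(x)).$$

This function is positive for rectifiers and zero for odd activations.

**Likelihoods with a Log Link.** We consider Poisson observations with rate $e^f$, and Gaussian observations with mean $g$ and variance $e^{-f}$. With outputs evaluated at $x_n$, the negative log-likelihoods are

$$\ell_n=e^{f}-y_nf+\log y_n!\qquad\text{and}\qquad \ell_n=\tfrac12(y_n-g)^2e^{f}-\tfrac12f+\tfrac12\log2\pi .$$

Each is $A_ne^{f(x_n)}$ plus an affine function of $f(x_n)$, where $A_n=1$ or $A_n=\frac12(y_n-g(x_n))^2$. Our results hold for all Poisson labels. The heteroscedastic likelihood is unbounded, and there they hold for Lebesgue-almost every $y\in\mathbb R^N$.

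**Variational Inference.** Variational inference minimizes

$$F(Q)=-\mathrm{ELBO}(Q)=\mathrm{KL}(Q,P)+\sum_n\mathbb E_Q\,\ell_n ,$$

with $F(Q)=\infty$ if the divergence is infinite. The *mean-field family* consists of all distributions under which the parameters are independent. We write $F^*_M$ for the infimum of $F$ over the family in use. A sequence $Q_M$ is *optimal* if $F(Q_M)-F_M^*\to0$, so no minimizer needs to exist.

## 4 THE VARIATIONAL POSTERIOR PREDICTIVE DIVERGES FROM FOUR HIDDEN LAYERS ON

### 4.1 Gaussian Factors

We first explain why the factors cannot be restricted to Gaussians.

**Proposition 1** (*No Gaussian has a finite ELBO*). Let $L\ge2$, and let $\phi$ be a rectifier or almost linear. At every width, $F(Q)=\infty$ for every non-degenerate Gaussian $Q$.

*Proof.* Consider the unit cube on which the entries of $W_1$ lie in $[0,1]$ and all other parameters lie in $[t,t+1]$. For large $t$, every output at $x_1$ is at least $ct^{L+1}$ on this cube, and so $A_1\ge1$. The cube has probability at least $e^{-Ct^2}$. Since $L+1>2$, letting $t\to\infty$ gives $\mathbb E_Q[A_1e^{f(x_1)}]=\infty$. The affine terms are integrable. ∎

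### 4.2 Arbitrary Factors

Our main result identifies the optimum in deep networks. Let $Z$ be a standard Gaussian.

**Theorem 2** (*Divergence from the prior*). Let $L\ge4$ and let $\phi$ be a rectifier. For the mean-field family,

$$F_M^*=M\log2+o(M).$$

Moreover, if $F(Q_M)\le F^*_M+o(M)$, then under $Q_M$:

1. a uniformly chosen entry of $a$ converges in distribution to $-|Z|$;
2. all other parameters together have KL divergence $o(M)$ from the prior;
3. for every input $x$, in probability,
$$\frac{f(x)}{\sqrt M}\to-\sqrt{\tfrac2\pi}\,\lambda(x)<0 .$$

For ReLU and $\|x\|^2=D$, the limit is $-\sqrt2/\pi$. In Poisson regression, the predictive probability of a nonzero count therefore tends to zero, however large the observed counts are. The exact Poisson posterior converges to the NNGP posterior at every depth (Hron et al., 2020, Proposition 1), so the failure is due to the approximation.

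The depth in Theorem 2 cannot be lowered. For a vector $c$ with one coordinate per output, define

$$J(c)=\tfrac12\|c\|^2+\sum_n\mathbb E\,\ell_n\big(G(x_n)+c\lambda(x_n)\big).$$

**Theorem 3** (*Convergence up to three hidden layers*). Let $L\le3$ and let $\phi$ be Lipschitz. For the mean-field family, $F_M^*\to\min J$, and every optimal sequence has bounded KL divergence. Each of its subsequences has a further subsequence along which the predictive converges, in finite-dimensional distributions, to $G+c\lambda$ for a minimizer $c$ of $J$.

For the Poisson likelihood, $J$ is strictly convex and the whole sequence converges. For odd activations the limit is the prior, as in Coker et al. (2022). However, their bound on the KL divergence does not extend to deeper networks, even for odd activations.

**Theorem 4** (*Almost linear activations*). Let $L\ge4$ and let $\phi$ be almost linear. For the mean-field family, $F_M^*/M\to\infty$, and $\mathrm{KL}(Q_M,P)/M\to\infty$ for every optimal sequence.

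The distributions we construct to bound $F^*_M$ from above have Gaussian or truncated Gaussian factors. Theorems 2–4 thus also hold for that parametric family.

### 4.3 Influence of Depth

A heuristic count shows where the number four comes from. Add a spike $\varepsilon uv^\top$, with $u,v\in\{\pm1\}^M$, to each square matrix, and align the spikes of consecutive layers. Under the prior, this costs about $\varepsilon^2M^2$ nats. Each spike multiplies the activations by about $\varepsilon\sqrt M$, so the output becomes about $\varepsilon^{L-1}M^{L/2}$. The spikes dominate $\mathbb E\,e^f$ when

$$\varepsilon^{L-3}M^{(L-4)/2}\gg1. \tag{1}$$

For $L=3$, this never happens. For $L=4$, it happens when $\varepsilon$ is a large constant. A product distribution can exclude such spikes only by changing a positive fraction of the $M^2$ marginals. It is much cheaper to make them harmless by requiring $a\le0$.

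### 4.4 Proof Sketch

Theorem 2 is proved in three steps.

**Step 1: Bounding the KL divergence.** The prior conditioned on $a\le0$ has $F\le M\log2+O(\sqrt M)$. Comparing with it shows that a near-optimal $Q$ has KL divergence at most $M\log2+o(M)$.

**Step 2: Planting a spike.** This budget is too small to exclude the spikes in (1). Hence either the upper quantiles of the output weights are asymptotically nonpositive on average, or the first hidden layer is nearly deterministic at $x_1$.

**Step 3: Comparing costs.** The second option costs strictly more than $\log2$ per neuron. The first costs at least $\log2$, with equality only for half-normal weights. This uses the whole budget, so the hidden layers obey the law of large numbers of the prior.

## 5 BLOCKS OF DEPENDENT WEIGHTS

We now relax independence. For each width, partition every square matrix into blocks of at most $B$ entries. The *block family* consists of all distributions under which the blocks and the individual thin parameters are independent. *Tiles of side $b$* are the blocks of a regular grid of $b\times b$ submatrices, with smaller rectangles at the edges.

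**Theorem 5** (*Critical block size*). Let $\beta=2(L-4)/(L-3)$.

1. If $L\ge5$ and $B=o(M^\beta)$, then Theorems 2 and 4 hold for the block family, whatever the shapes of the blocks.
2. If $L\ge5$ and the blocks are tiles with $b^2/M^\beta\to\infty$, then $F_M^*=o(M)$ for every Lipschitz $\phi$.
3. If $L\ge4$ and the blocks are tiles with $b^2\ge M^\beta(\log M)^5$, then the conclusions of Theorem 3 hold for every Lipschitz $\phi$.

Polylogarithmic blocks suffice for four hidden layers. For five, six and seven, the critical sizes are $M$, $M^{4/3}$ and $M^{3/2}$. As $L$ grows, the exponent approaches that of a whole layer. The exponent follows from (1), because a block of $B$ entries cannot detect a spike with $\varepsilon\ll B^{-1/4}$.

## 6 DISCUSSION

**Would One See This in Training?** We do not expect so, and we report no experiments. At four hidden layers, the responsible spikes have prior probability $e^{-\Theta(M^2)}$. What the results show is that training these models cannot be understood as approximately maximizing the ELBO. Monte Carlo estimates and central limit surrogates (Wu et al., 2019) are finite for Gaussian posteriors whose ELBO is $-\infty$. Once the family is enlarged to make the ELBO finite, its maximizer gives useless predictions.

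**Which Ingredient Should Be Changed?** Changing the link, the activation or the family is enough. A softplus Poisson rate restores the quadratic bound of Coker et al. (2022). A bounded activation makes Theorem 3 valid at every depth, even with Gaussian factors (Appendix E). Large tiles work by Theorem 5. These changes only prevent divergence. In the last two cases the limit is $G+c\lambda$, which still retains just one number per output from the data.

## 7 OPEN PROBLEMS

Theorem 4 does not identify the predictive distribution. Fixing signs does not protect a linear network from spikes, and we expect the output weights to shrink instead.

**Conjecture 6.** For $\phi(z)=z$, $L\ge4$ and the Poisson likelihood, $f(x)\to0$ in probability under every optimal mean-field sequence.

**Open Problem 7.** For a rectifier, $L\ge5$ and tiles with $b^2=tM^\beta$, what is the limit of $F_M^*/M$ as a function of $t$?

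# Appendix

## A Map of the Appendix and Standard Facts

Appendix B gives bounds used in both regimes. Appendix C plants the spike. Appendix D proves Theorems 2, 4 and 5(1), and Appendix E proves Theorems 3, 5(2) and 5(3).

Throughout, $Q=Q_M$ belongs to a block family, with mean-field being the case $B=1$. We write $K=\mathrm{KL}(Q,P)$, which is the sum of the divergences of the factors. Constants do not depend on $M$, and all statements also apply along subsequences. For $v,w\in\mathbb R^M$, put $\langle v,w\rangle_M=v^\top w/M$ and $\|v\|_M=\|v\|/\sqrt M$. For matrices, $\|\cdot\|$ is the operator norm. The standard Gaussian distribution function is $\Phi$.

We use three standard facts.

**(F1)** For probability measures $\mu,\nu$, we have $\mathbb E_\mu U\le\mathrm{KL}(\mu,\nu)+\log\mathbb E_\nu e^U$. For any event $E$,
$$\mu(E)\log\frac1{\nu(E)}\le\mathrm{KL}(\mu,\nu)+H(\mu(E)),$$
where $H\le\log2$ is the binary entropy. The map $\mathrm{KL}(\cdot,\nu)$ is convex and has weakly compact sublevel sets.

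**(F2)** If $\nu$ is a standard Gaussian in any dimension, the 2-Wasserstein distance satisfies $\mathcal W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu,\nu)$ (Talagrand, 1996). In particular, a scalar $w$ with divergence $\kappa$ has $(\mathbb Ew)^2\le2\kappa$ and $\mathbb Ew^2\le2+4\kappa$.

**(F3)** An $m\times n$ standard Gaussian matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|\le\sqrt m+\sqrt n$ and $\mathbb P(\|\Gamma\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001).

## B Bounds in Terms of the Kullback–Leibler Divergence

**Lemma 8.** Suppose $\min\{F(Q),K\}\le C_0M$. Then each output at a fixed input has second moment at most $C(1+K)$, and

$$F(Q)\ge K+\mathbb E_Q\big[A_1e^{f(x_1)}\big]-C\sqrt{1+K}. \tag{2}$$

In particular, $K=O(M)$ and $F(Q)\ge-C$.

*Proof.* Let $R_l=1+(\|W_l\|+\|b_l\|)/\sqrt M$. Since $\phi$ is Lipschitz,

$$\|h_L(x)\|_M\le C\prod_{l=1}^LR_l. \tag{3}$$

Put $U=\frac M{24}\sum_lR_l^2$. By (F3), $\mathbb E_Pe^U\le e^{CM}$. We claim that $\mathbb E_QU\le CM$.

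If $K\le C_0M$, the claim follows from (F1). This covers the Poisson model, where $F\ge K$. In the heteroscedastic model, the likelihood $\mathcal L_y$ is a probability density in $y$. By Tonelli's theorem,

$$\sum_M M^{-2}\,\frac{\mathbb E_P[e^U\mathcal L_y]}{\mathbb E_Pe^U}$$

is integrable in $y$, and hence finite for almost every $y$. For such $y$, applying (F1) to $U+\log\mathcal L_y$ gives

$$\mathbb E_QU\le F(Q)+\log\mathbb E_P[e^U\mathcal L_y]\le F(Q)+CM .$$

This proves the claim. It is the only place where we exclude any labels.

Thus $\mathbb E_QR_l^2\le C$. The layers are independent, so (3) gives $\mathbb E_Q\|h_L\|_M^2\le C$. By independence and (F2),

$$\mathbb E_Qf(x)^2\le\Big(\|\mathbb E_Qa\|^2+\max_j\mathrm{Var}_Q(a_j)\Big)\,\mathbb E_Q\|h_L\|_M^2\le C(1+K),$$

and likewise for $g$. This bounds the affine terms of the $\ell_n$. The exponential terms are nonnegative, so (2) follows. ∎

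**Lemma 9.** Suppose the hidden-layer parameters have KL divergence $o(M)$ from the prior. Let $v\in\mathbb R^M$ be independent of them, with $\mathbb E\|v\|_M^2=O(1)$. Then, in probability,

$$\langle h_L(x),h_L(x')\rangle_M\to k_L(x,x'),\qquad\langle v,h_L(x)-\lambda(x)\mathbf 1\rangle_M\to0 .$$

*Proof.* First work under $P$, with $v$ deterministic and $\|v\|_M\le1$. We show that a deviation of any fixed size has probability at most $e^{-cM}$ for large $M$, uniformly in $v$.

Given layer $l-1$, the pre-activations of layer $l$ at $(x,x')$ are i.i.d. centered Gaussian pairs. Their covariances are $1+\langle h_{l-1}(\cdot),h_{l-1}(\cdot)\rangle_M$, or $\Sigma_1$ if $l=1$. On bounded sets of covariances, the activations are uniformly sub-Gaussian, and their first two moments are continuous in the covariance. Bernstein's inequality and induction on $l$ give the bound for the first quantity. Hoeffding's inequality for sub-Gaussian sums in layer $L$, together with $|\langle v,\mathbf 1\rangle_M|\le1$, gives it for the second.

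By (F1), the same deviations have $Q$-probability at most $(o(M)+\log2)/(cM)\to0$. For random $v$, condition on $v$ and use tightness of $\|v\|_M$. ∎

## C Planting a Spike

In this appendix and the next, we assume that

$$\text{either } L\ge4\text{ and }B=1,\qquad\text{or } L\ge5\text{ and }B=o(M^\beta). \tag{4}$$

Set $\gamma=0$ for a rectifier and $\gamma=1$ for an almost linear activation. Then $\phi$ differs by a bounded function from $\psi(z)=\max(z,0)+\gamma\min(z,0)$, which is 1-Lipschitz and positively homogeneous.

Fix $\eta\in(0,\frac12)$. For a random variable $X$, let $q(X)=\inf\{t:Q(X>t)\le\eta\}$, so that

$$Q(X\ge q(X))\ge\eta,\qquad Q(X\le q(X))\ge1-\eta .$$

Define the *spread* $\mathrm{sp}(X)=q(X)+q(-X)$. It is nonnegative, and $X$ lies in an interval of this length with probability at least $1-2\eta$. With all activations evaluated at $x_1$, put

$$\alpha=\frac1M\sum_j\big(q(a_j)+\gamma q(-a_j)\big),\qquad\sigma=\frac1M\sum_j\mathrm{sp}(h_{1,j}).$$

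The main result of this appendix is the following.

**Proposition 10.** If $K\le C_0M$ and $\mathbb E_Q[A_1e^{f(x_1)}]\le e^M$, then $\limsup_M\min(\alpha,\sigma)\le0$.

Its proof rests on a lemma about a single matrix, which we prove afterwards.

**Lemma 11.** Suppose $K\le C_0M$ and fix $\delta\in(0,1)$. There is $\varepsilon=\varepsilon_M$, with $s=\varepsilon\sqrt M$ satisfying $s^{L-3}\ge\sqrt M/\delta$, such that the following holds. For each square matrix, with law $Q_W$ under $Q$, there are laws $Q^{u,v}$ indexed by $u,v\in\{\pm1\}^M$ such that, for independent uniform $u,v$ and $W\sim Q^{u,v}$,

$$\mathbb E\,\mathrm{KL}(Q^{u,v},Q_W)\le s^2M,\qquad\mathbb P\big(\|W-\varepsilon uv^\top\|\le\delta\varepsilon M\big)\to1 .$$

*Proof of Proposition 10.* Suppose $\alpha,\sigma\ge\tau>0$ along a subsequence. Take $\varepsilon$ and $s$ from Lemma 11, with $\delta$ to be chosen below. Note that $s\to\infty$.

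**Change of measure.** Draw independent uniform $u_1,\dots,u_L\in\{\pm1\}^M$. Given these, draw the parameters independently as follows:

- the parameters of first-layer neuron $j$ from $Q$, conditioned on $u_{1,j}h_{1,j}\ge q(u_{1,j}h_{1,j})$;
- each square matrix $W_l$ from $Q^{u_l,u_{l-1}}$;
- each $a_j$ from $Q$, conditioned on $u_{L,j}a_j\ge q(u_{L,j}a_j)$;
- everything else from $Q$.

The signs are held fixed when computing the quantiles. Let $\Pi$ be the joint law of the signs and the parameters. For large $M$,

$$\mathrm{KL}(\Pi,\mathrm{Unif}\otimes Q)\le(L-1)s^2M+2M\log(1/\eta)\le Ls^2M. \tag{5}$$

Conditioning multiplies second moments by at most $1/\eta$. So, by (F2), $\|h_1\|_M$, $\|a\|_M$ and $\|b_2\|_M,\dots,\|b_L\|_M$ have bounded second moments under $\Pi$. Choose $\Lambda$, independent of $\delta$ and $M$, so that all of them are at most $\Lambda$ with probability at least $3/4$.

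The quantities $\langle u_1,h_1\rangle_M$ and $\langle a,\psi(u_L)\rangle_M$ are averages of independent terms. Their means are at least $\sigma/2$ and $\alpha/2$, and their variances are $O(1/M)$. Therefore, for large $M$, with $\Pi$-probability at least $1/2$ the bounds by $\Lambda$ hold together with

$$\langle u_1,h_1\rangle_M\ge\tfrac\tau3,\qquad\langle a,\psi(u_L)\rangle_M\ge\tfrac\tau3,$$

$$\langle u_l,\psi(u_l)\rangle_M\ge\tfrac13,\qquad\|W_l-\varepsilon u_lu_{l-1}^\top\|\le\delta\varepsilon M\qquad(2\le l\le L).$$

**Forward pass.** On this event, the pre-activation of layer $l\ge2$ is

$$s\langle u_{l-1},h_{l-1}\rangle_M\,u_l+e_l,\qquad\|e_l\|_M\le\delta s\|h_{l-1}\|_M+\Lambda .$$

Put $\kappa_2=\langle u_1,h_1\rangle_M$ and $\kappa_{l+1}=\kappa_l\langle u_l,\psi(u_l)\rangle_M$, so that $\tau3^{1-l}\le\kappa_l\le\Lambda$. The properties of $\psi$ and induction on $l$ give

$$h_l=s^{l-1}\big(\kappa_l\psi(u_l)+r_l\big),\qquad\|r_l\|_M\le C_\Lambda(\delta+1/s),$$

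where $C_\Lambda$ does not depend on $\delta$. Since $f=\sqrt M\langle a,h_L\rangle_M$,

$$f(x_1)\ge\sqrt M\,s^{L-1}\big(\tau^23^{-L}-\Lambda C_\Lambda(\delta+1/s)\big).$$

Also $\sqrt M\,s^{L-1}\ge s^2M/\delta$. We can therefore fix $\delta$ so small that, for large $M$, the event

$$E=\big\{f(x_1)\ge(2L+1)s^2M,\ \ \|h_L\|_M\ge1\big\}$$

has $\Pi(E)\ge1/2$. The second condition in $E$ follows from the first because $f\le\sqrt M\Lambda\|h_L\|_M$.

**Conclusion.** By (5) and (F1), $Q(E)\ge\frac14e^{-2Ls^2M}$. Hence

$$\mathbb E_Q\big[e^{f(x_1)}\mathbf 1_E\big]\ge\tfrac14e^{s^2M}.$$

As $s\to\infty$, this contradicts the hypothesis in the Poisson model.

In the heteroscedastic model, neither $f$ nor $E$ involves $a'$. Gaussians maximize entropy at fixed variance, so $\mathrm{Var}_Q(a'_j)\ge e^{-1-2K}$. On $E$, the expectation of $A_1$ over $a'$ is therefore at least

$$\frac1{2M}\sum_j\mathrm{Var}_Q(a_j')\,h_{L,j}^2\ge\tfrac12e^{-1-2C_0M},$$

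and we reach the same contradiction. ∎

*Proof of Lemma 11.* We treat the two cases of (4) in turn.

**Case $L\ge4$, $B=1$.** Take $\varepsilon=4/\delta$, so that $s^{L-3}\ge s\ge\sqrt M/\delta$. Let $I_\pm=\pm[\varepsilon,\varepsilon+1]$, and let $p$ be the standard Gaussian measure of either interval. Since $\varepsilon\ge4$, we have $\log(2/p)\le\varepsilon^2$.

Call an entry *good* if its factor gives probability at least $p/2$ to both intervals. By Pinsker's inequality, any other entry has divergence at least $p^2/2$, so there are only $O(M)$ of these. Define $Q^{u,v}$ by conditioning each good entry $(i,j)$ on $I_{u_iv_j}$ and leaving the others unchanged. Then

$$\mathrm{KL}(Q^{u,v},Q_W)\le M^2\log(2/p)\le s^2M .$$

The good entries contribute at most $M^2$ to $\|W-\varepsilon uv^\top\|_{\mathrm F}^2$. By (F2), the others contribute $O(M)$ in expectation. So $\|W-\varepsilon uv^\top\|\le2M\le\delta\varepsilon M$ with probability tending to one.

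**Case $L\ge5$, $B=o(M^\beta)$.** Take $s=(\sqrt M/\delta)^{1/(L-3)}$. Then $\varepsilon$ is a constant multiple of $M^{-\beta/4}$, so $\varepsilon\to0$ and $\varepsilon^4B\to0$.

Let $Y=\varepsilon uv^\top+\Gamma$, where $\Gamma$ is an independent standard Gaussian matrix. For a block $S$, let $P_S^\varepsilon$ be the law of $Y_S$ after averaging over $u,v$. Let $X$ be the $0$–$1$ indicator matrix of $S$. Jensen's inequality and a Gaussian integral give

$$\exp\mathrm{KL}(P_S^\varepsilon,P_S)\le\mathbb E_{P_S}\Big(\frac{dP^\varepsilon_S}{dP_S}\Big)^2=\mathbb E\exp(\varepsilon^2u^\top Xv).$$

Here we used that the entrywise product of two independent uniform sign vectors is uniform. Because $\cosh t\le e^{t^2/2}$, replacing first $u$ and then $v$ by standard Gaussian vectors can only increase the right side. Since $\operatorname{tr}XX^\top=|S|$, once $\varepsilon^4B\le\frac12$ we obtain

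$$\mathrm{KL}(P_S^\varepsilon,P_S)\le-\tfrac12\log\det(I-\varepsilon^4XX^\top)\le\varepsilon^4|S| .$$

By (F2) and the triangle inequality,

$$\mathcal W_2^2(P_S^\varepsilon,Q_S)\le4\varepsilon^4|S|+4\,\mathrm{KL}(Q_S,P_S).$$

Generate $W_S$ from $Y_S$ using the Markov kernel of an optimal coupling of $P^\varepsilon_S$ and $Q_S$, with independent randomness in each block. Let $Q^{u,v}$ be the law of $W$ given $u,v$. Under it the blocks are independent, and after averaging over $u,v$ each block has law $Q_S$. Writing $\mathcal I$ for mutual information, the data processing inequality gives

$$\mathbb E\,\mathrm{KL}(Q^{u,v},Q_W)=\sum_S\mathcal I(u,v;W_S)\le\sum_S\mathcal I(u,v;Y_S)\le\sum_S\tfrac12\varepsilon^2|S|=\tfrac12s^2M .$$

Finally, $\mathbb E\|W-Y\|_{\mathrm F}^2\le4\varepsilon^4M^2+4C_0M$. Together with (F3), this yields

$$\mathbb E\|W-\varepsilon uv^\top\|\le2\varepsilon^2M+C\sqrt M=o(\varepsilon M),$$

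and Markov's inequality finishes the proof. ∎

## D Proof of Divergence

We first bound the cost of making a neuron nearly deterministic.

**Lemma 12.** Let $\phi$ be a rectifier. There are $c_1>\log2$ and $\eta_0>0$ with the following property. If $\eta\le\eta_0$, then every product law of the parameters of one first-layer neuron with $\mathrm{sp}(h_{1,j})\le\eta$ has KL divergence at least $c_1$.

If $\phi$ is almost linear, this holds for every $c_1$, with $\eta_0$ depending on $c_1$. The latter statement also holds for a single weight $a_j$ in place of $h_{1,j}$.

*Proof.* Suppose the first claim fails. Then there are counterexamples with $\eta\to0$ and divergence at most $\log2+o(1)$. By (F1), a subsequence converges weakly to a product law with divergence at most $\log2$.

Write the pre-activation as $V+b$, where $V=w^\top x_1/\sqrt D$. Under the limit law, $\phi(V+b)$ is constant and $V+b$ has a density. Since $\phi$ is strictly increasing on $[0,\infty)$, we have $V+b\le0$ almost surely. By independence, there is a $t$ with $b\le t$ and $V\le-t$ almost surely. The divergence is then at least

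$$-\log\Big[\Phi(t)\,\Phi\big(-t\sqrt D/\|x_1\|\big)\Big]>\log2,$$

because one factor is at most $\frac12$ and the other is less than one. This is a contradiction.

In the remaining cases, the same argument gives a limit with finite divergence under which $V+b$, or $a_j$, is constant. This is impossible. ∎

Under the hypotheses of Proposition 10, a diagonal argument gives $\eta=\eta_M\to0$ with $\min(\alpha,\sigma)\le\eta^2$ for large $M$. We use this choice from now on. If $\sigma\le\eta^2$, then all but $\eta M$ first-layer neurons have spread at most $\eta$, so

$$K\ge(1-\eta)c_1M. \tag{6}$$

When $\gamma=1$, $\alpha$ is also an average of spreads, and $\alpha\le\eta^2$ implies (6) as well.

### D.1 Rectifiers

*Proof of Theorem 2 under (4).*

**Step 1.** Let $Q^-$ be the prior conditioned on $a\le0$. It is a product distribution with divergence $M\log2$. Choose $m\ge0$ with $\phi\ge-m$. Since $\phi(z)+\phi(-z)\ge0$,

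$$e^{-t\phi(z)}+e^{-t\phi(-z)}\le2\cosh(tm)\qquad(t\ge0).$$

Given layer $L-1$, the pre-activations of layer $L$ are independent and symmetric. Hence

$$\mathbb E_{Q^-}e^{2f(x)}\le\big(\mathbb E\cosh(2m|Z|/\sqrt M)\big)^M=e^{2m^2}.$$

The output $g$ has its prior law, so $\mathbb E_{Q^-}A_n^2\le C$ by (3) and (F3). By Cauchy–Schwarz, the exponential terms of $F(Q^-)$ are bounded. By Lemma 8, the affine terms are $O(\sqrt M)$. Thus

$$F_M^*\le M\log2+O(\sqrt M).$$

Now take any sequence with $F(Q)\le M\log2+o(M)$. By Lemma 8, $K\le M\log2+o(M)$ and $\mathbb E_Q[A_1e^{f(x_1)}]=O(M)$.

**Step 2.** Proposition 10 applies. Since $c_1>\log2$, (6) fails for large $M$. Writing $q_j=q(a_j)$, we conclude that $\frac1M\sum_jq_j\le\eta^2$.

**Step 3.** The function $I=-\log\Phi$ is strictly convex and decreasing, with $I(0)=\log2$. Apply (F1) to the events $\{a_j\le q_j\}$, and then Jensen's inequality:

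$$\frac1M\mathrm{KL}(Q_a,P_a)\ge\frac{1-\eta}M\sum_jI(q_j)-H(\eta)\ge\log2-o(1). \tag{7}$$

With (2), this proves $F_M^*=M\log2+o(M)$. With the upper bound on $K$, it proves claim 2.

That upper bound and (7) also give $\frac1M\sum_jI(q_j)\le\log2+o(1)$. Since $I'(0)<0$ and $\frac1M\sum_jq_j\le\eta^2$,

$$\frac1M\sum_j\big[I(q_j)-I(0)-I'(0)q_j\big]\le o(1).$$

The bracket is nonnegative, and it is bounded away from zero outside each neighborhood of $q_j=0$. So, for each $t>0$, only $o(M)$ indices have $q_j>t$.

Let $\bar Q$ be the average of the laws of the $a_j$. We have shown that $\bar Q((-\infty,t])\to1$ for each $t>0$. By convexity, $\bar Q$ has divergence at most $\log2+o(1)$ from $\mathcal N(0,1)$. It is therefore tight, and each limit point $\mu$ is supported on $(-\infty,0]$ with divergence at most $\log2$. For such $\mu$,

$$\mathrm{KL}(\mu,\mathcal N(0,1))=\log2+\mathrm{KL}\big(\mu,\mathrm{Law}(-|Z|)\big),$$

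so $\mu=\mathrm{Law}(-|Z|)$. This is claim 1.

By (F2), $\mathbb E_Q\|a\|_M^2=O(1)$. Hence the mean of $\bar Q$ tends to $-\sqrt{2/\pi}$, and $\langle a,\mathbf 1\rangle_M$ has variance $O(1/M)$. Now write

$$f(x)/\sqrt M=\lambda(x)\langle a,\mathbf 1\rangle_M+\langle a,h_L(x)-\lambda(x)\mathbf 1\rangle_M .$$

The last term vanishes in probability by claim 2 and Lemma 9. This proves claim 3. ∎

### D.2 Almost Linear Activations

*Proof of Theorem 4 under (4).* Conditioning every parameter of the prior on $[-1/M,1/M]$ makes the outputs bounded, so $F_M^*=O(M^2\log M)$.

Suppose an optimal sequence has $K\le C_0M$ along a subsequence. By (2), Proposition 10 applies. Then (6) holds with any $c_1$, and taking $c_1>C_0$ gives a contradiction. Thus $K/M\to\infty$.

If $F_M^*/M$ were bounded above along a subsequence, Lemma 8 would give $K=O(M)$ there. Hence $F^*_M/M\to\infty$. ∎

Both proofs used only (4), so they also establish Theorem 5(1).

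## E Proof of Convergence

Write $\mathbf f$ for $f$ or $(f,g)$, according to the model.

**Lemma 13.** Suppose $K=O(1)$. Let $c_M$ have the coordinate $M^{-1/2}\sum_j\mathbb E_Qa_j$, and the analogous coordinate for $a'$ if it is present. Then $\|c_M\|^2\le2K$, and $\mathbf f-c_M\lambda\to G$ in finite-dimensional distributions.

*Proof.* The bound follows from Cauchy–Schwarz and (F2). Applying (F2) to each coordinate, write $a=\xi+\Delta$, where $\xi$ is standard Gaussian and $\mathbb E\|\Delta\|^2\le2K$. Take the pairs $(\xi_j,\Delta_j)$ to be independent of each other and of all other parameters. Then

$$f(x)=\frac{\xi^\top h_L(x)}{\sqrt M}+\lambda(x)\frac{\sum_j\Delta_j}{\sqrt M}+\big\langle\sqrt M\Delta,\;h_L(x)-\lambda(x)\mathbf 1\big\rangle_M .$$

Given the hidden layers, the first term is a centered Gaussian process, and its covariance tends to $k_L$ by Lemma 9. The coefficient of $\lambda(x)$ has the required mean and has variance at most $2K/M$. The last term vanishes by Lemma 9. Treat $a'$ in the same way with an independent $\xi'$, and apply Slutsky's lemma. ∎

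We next construct a good variational distribution. Given $c$ and $T=T_M\ge1$, define $Q^{c,T}$ as follows.

- Condition each thin parameter of the prior on $[-T,T]$. Then shift the weights of each output by the corresponding coordinate of $c/\sqrt M$.
- If $L\le3$, leave the square matrices at the prior.
- If $L\ge4$ and the blocks are tiles, condition each tile on having operator norm at most $3\sqrt b$.

In Theorem 5(2) and 5(3), $b\ge(\log M)^{5/2}$ for large $M$. By (F3), the conditioning of the tiles then removes prior mass at most $LM^2e^{-b/2}\to0$. A direct calculation for the thin parameters gives

$$\mathrm{KL}(Q^{c,T},P)=\tfrac12\|c\|^2+O\big(Me^{-T^2/2}\big)+o(1). \tag{8}$$

**Lemma 14.** Suppose that $T^2=o(\sqrt M)$ if $L\le3$, and that $T^2(M/b)^{(L-3)/2}=o(\sqrt M)$ if $L\ge4$. Then, for all $t>0$ and all $x$,

$$\limsup_M\ \mathbb E_{Q^{c,T}}\,e^{t|f(x)|}<\infty,$$

and likewise for $g$.

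*Proof.* Let $R=\max_{l\ge2}\|W_l\|/\sqrt M$, with $R=0$ if $L=1$. Let $\vartheta$ be the vector of all entries of $W_1,b_1,\dots,b_L$. Since $\phi$ is Lipschitz,

$$\|h_L\|_M\le C(1+R)^{L-1}\big(1+\|\vartheta\|/\sqrt M\big). \tag{9}$$

**On $\{R\le3\}$.** Symmetric truncation of a standard Gaussian can only decrease $\mathbb E\cosh(rZ)$ and $\mathbb Ee^{rZ^2}$ for $r\ge0$. So the expectation of $e^{t|f|}$ over $a$ is at most

$$2\exp\big(t\|c\|\,\|h_L\|_M+\tfrac12t^2\|h_L\|_M^2\big)\le C\exp\big(C\|\vartheta\|^2/M\big).$$

As $\vartheta$ has $O(M)$ independent coordinates, the right side has bounded expectation for large $M$.

**On $\{R>3\}$.** By (9) and the truncation,

$$|f|\le\sqrt M\,\|a\|_M\|h_L\|_M\le CT^2\sqrt M\,R^{L-1}.$$

If $L\le3$, then $R^{L-1}\le R^2$. With tiles, $\|W_l\|\le\lceil M/b\rceil\,3\sqrt b$, so $R\le6\sqrt{M/b}$ and $R^{L-1}\le C(M/b)^{(L-3)/2}R^2$. In both cases, the hypothesis gives $t|f|\le MR^2/36$ for large $M$.

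For large $M$, the law of the square matrices has density at most $2$ relative to the prior. By (F3), for $r\ge3$,

$$Q^{c,T}(R>r)\le2Le^{-M(r-2)^2/2}\le2Le^{-Mr^2/18}.$$

Integrating this tail gives $\mathbb E\big[e^{MR^2/36}\mathbf 1_{\{R>3\}}\big]\le4Le^{-M/4}$. ∎

*Proof of Theorems 3 and 5(3).* Take $T=2\sqrt{\log M}$. Lemma 14 applies, since in the tiled case

$$T^2(M/b)^{(L-3)/2}\le4\sqrt M\,(\log M)^{1-5(L-3)/4}=o(\sqrt M).$$

By (8) and Lemma 13, $Q^{c,T}$ has divergence tending to $\frac12\|c\|^2$ and predictive tending to $G+c\lambda$. By Lemma 14, the $\ell_n$ are uniformly integrable. Hence $F(Q^{c,T})\to J(c)$. The function $J$ is continuous and coercive, so it has a minimum, and

$$\limsup_MF_M^*\le\min J .$$

Now let $Q_M$ be optimal. By Lemma 8, $K$ and the second moments of the outputs are bounded. Any subsequence has a further subsequence along which $c_M\to c$, and along it $\mathbf f\to G+c\lambda$ by Lemma 13. Apply Fatou's lemma to the exponential terms of the $\ell_n$ and uniform integrability to the affine terms. Since $K\ge\frac12\|c_M\|^2$, this gives

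$$\liminf F(Q_M)\ge J(c).$$

Therefore $c$ minimizes $J$, and $F_M^*\to\min J$. ∎

If $\phi$ is bounded, then $\|h_L\|_M\le C$, and the conclusion of Lemma 14 holds without any conditioning. The proof above then applies at every depth with Gaussian factors, as stated in Section 6.

*Proof of Theorem 5(2).* Here $(M/b)^{(L-3)/2}=o(\sqrt M)$. Let $T\to\infty$ slowly enough that Lemma 14 applies, and take $c=0$. The expected losses are bounded, and the divergence in (8) is $o(M)$. So $F_M^*\le o(M)$, while $F_M^*\ge-C$ by Lemma 8. ∎
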